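# Energy stable Runge–Kutta methods of every order for convex gradient problems with general dissipation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized gradient flow; Doubly nonlinear equation; Convex problem; Diagonally implicit Runge–Kutta method; Unconditional energy stability; Unique solvability

## Abstract

We consider gradient flows of a convex energy in a Banach space, where the inner product is replaced by an arbitrary convex, state-independent dissipation potential. We prove that a Runge–Kutta method is energy stable for all such flows and all time step sizes if and only if a finite system of linear inequalities built from its table is feasible. Every such method satisfies a discrete form of De Giorgi's energy–dissipation inequality with no loss in the constants. For each $p\ge2$ we construct a stiffly accurate, diagonally implicit method of this kind with classical order $p$ and $4p^2+1$ stages. Each stage is a convex minimization problem. It is uniquely solvable in reflexive spaces under standard coercivity, finiteness and strict convexity assumptions. Under growth and compactness assumptions, the numerical solutions converge along subsequences even for nonsmooth problems. We also show that a consistent method with this stability has stage order one, and has order at most four if all of its weights are positive.

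## 1. Introduction

Many dissipative processes are governed by two functionals: an energy, which supplies the driving force, and a dissipation potential, which relates force to velocity [1–3]. The resulting generalized gradient flow, or doubly nonlinear equation, is

$$0\in\partial\Psi(\Phi')+\partial F(\Phi).\tag{1}$$

Throughout, $X$ is a real Banach space, $F:X\to(-\infty,\infty]$ and $\Psi:X\to[0,\infty]$ are proper, lower semicontinuous and convex, and $\Psi(0)=0$. We call $(X,F,\Psi)$ a *convex gradient system*. The conjugate $\Psi^*(\xi)=\sup_v\{\langle\xi,v\rangle-\Psi(v)\}$ is also nonnegative and vanishes at zero. Along a sufficiently regular solution, with the force $\xi\in\partial\Psi(\Phi')\cap(-\partial F(\Phi))$,

$$\frac{d}{dt}F(\Phi)=-\langle\xi,\Phi'\rangle=-\Psi(\Phi')-\Psi^*(\xi)\le0.\tag{2}$$

De Giorgi's principle says that the integrated form of (2), even as an inequality, characterizes the flow.

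The usual gradient flow corresponds to $\Psi(v)=\frac12\|v\|^2$ in an inner product space. Other potentials describe steepest descent in a non-Euclidean norm, doubly nonlinear diffusion, viscoplasticity, dry friction, and evolutions whose velocity is constrained to have a sign.

We call a one-step method *universally energy stable* if

$$F(\Phi^{n+1})\le F(\Phi^n)\tag{3}$$

for every convex gradient system, every $\Delta t>0$, every $\Phi^n$ of finite energy, and every solution of the equations defining the step. The implicit Euler method has this property, and much of the existence theory for (1) rests on it. We ask whether a high order Runge–Kutta (RK) method can have it too.

For dissipation given by an inner product, the energy stability of RK methods has been studied extensively [4–9]. Hairer and Lubich [5] proved energy decay for algebraically stable methods under a step size restriction. For convex energies, Shin and Lee [6] obtained unconditional stability of stiffly accurate methods whose row difference matrix is positive definite, and gave tables up to order four. Variational multistage schemes of orders up to three and four were constructed in [7] and [8], respectively. These arguments write the dissipation as a quadratic form in the stages, which is not possible for (1).

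Galerkin and discrete gradient schemes reach arbitrary order for various dissipative problems [5,10,11]. They use exact time integrals or discrete gradients of the energy, and they couple all unknowns of a step. Jüngel, Stefanelli and Trussardi [12] built a scheme on De Giorgi's energy balance, extended it to generalized gradient flows, and raised the question of higher order versions. Classical theory suggests that high order may be lost together with the inner product, since an RK method that is unconditionally contractive in every norm has order at most one [13].

We show that energy stability has no such barrier. The main results are as follows.

- An RK method is universally energy stable if and only if it satisfies the *double hyperdominance condition*, which is a linear feasibility problem. It then satisfies a discrete version of (2) with the full dissipation (Theorem 2).
- Diagonally implicit methods satisfying this condition exist for every classical order $p$, with $O(p^2)$ stages (Theorem 7).

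To our knowledge, no RK method of order greater than one was previously known to be universally energy stable. For convex energies and state-independent dissipation, these results also answer the question in [12] in its inequality form.

Several of our tools are borrowed. Summing convexity inequalities between stages is the idea of [6], and writing a stage through convex combinations of other stages goes back to Shu and Osher [14]. Doubly hyperdominant matrices come from the stability theory of monotone nonlinearities [15]. The necessity proof uses convex interpolation and duality, as in performance estimation [16,17]. The high order methods use the diagonal iteration of van der Houwen and Sommeijer [18]. What is new there is the choice of corrector and iteration parameter, and the resulting stability.

Section 2 fixes the notation and shows that positive definiteness is not enough for (1). Section 3 characterizes the universally energy stable methods. Solvability and convergence are treated in Section 4. In Section 5, we construct methods of every order, list small tables, and compare them with algebraically stable methods. Section 6 concludes the paper.

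## 2. Preliminaries on Runge–Kutta methods for generalized gradient flows

### 2.1. The first order method

The implicit Euler method for (1) reads

$$\Phi^{n+1}=\Phi^n+\Delta t\,V,\qquad \xi\in\partial\Psi(V),\qquad-\xi\in\partial F(\Phi^{n+1}).\tag{4}$$

Its analysis needs only the subgradient inequality and the Fenchel–Young inequality, which we record together.

**Lemma 1.** *If $-\xi\in\partial F(\Phi)$ and $\xi\in\partial\Psi(V)$, then $F(\Phi)$, $\Psi(V)$ and $\Psi^*(\xi)$ are finite, and for all $Y,W\in X$,*

$$F(\Phi)-F(Y)\le-\langle\xi,\Phi-Y\rangle,\qquad\langle\xi,W\rangle\le\Psi^*(\xi)+\Psi(W).\tag{5}$$

*The second relation is an equality for $W=V$.*

Applied to (4), the lemma gives, for any $\Delta t>0$,

$$F(\Phi^{n+1})+\Delta t\,\Psi(V)+\Delta t\,\Psi^*(\xi)\le F(\Phi^n).\tag{6}$$

### 2.2. A positive definite method that increases the energy

Let $X=\mathbb R$ and $F(\Phi)=\Phi^2/2$. Let $\Psi(v)=v^2/2$ for $v\le0$ and $\Psi(v)=\infty$ for $v>0$. Then (1) is $\Phi'=f(\Phi)$ with $f(\Phi)=-\max\{\Phi,0\}$. The second order method of [6] is

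$$\Phi_1=\Phi^n+\tfrac16\Delta t f(\Phi_1),\qquad\Phi^{n+1}=\Phi^n+\tfrac35\Delta t f(\Phi_1)+\tfrac25\Delta t f(\Phi^{n+1}).$$

It is unconditionally energy stable for every convex energy in an inner product space. Here, however, $\Phi^n=1$ and $\Delta t=30$ give $\Phi_1=1/6$ and $\Phi^{n+1}=-2$. The energy grows by a factor of four.

### 2.3. Runge–Kutta methods

An $s$-stage method is given by $\mathbf A=(a_{ij})\in\mathbb R^{s\times s}$ and $\mathbf b\in\mathbb R^s$. Its nodes are $\mathbf c=\mathbf{A1}$, where $\mathbf 1=(1,\dots,1)^T$. One step for (1) consists in finding stages, velocities and forces such that

$$\Phi_i=\Phi^n+\Delta t\sum_{j=1}^sa_{ij}V_j,\qquad\xi_i\in\partial\Psi(V_i),\qquad-\xi_i\in\partial F(\Phi_i)\tag{7}$$

for $i=1,\dots,s$, and then setting

$$\Phi^{n+1}=\Phi^n+\Delta t\sum_{j=1}^sb_jV_j.\tag{8}$$

When $F$ and $\Psi^*$ are differentiable, this is the ordinary RK method for $\Phi'=\nabla\Psi^*(-\nabla F(\Phi))$.

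*Order* always means the classical order for smooth ordinary differential equations [19]. The method is *consistent* if $\mathbf b\cdot\mathbf 1=1$, *stiffly accurate* if $\mathbf b^T$ is the last row of $\mathbf A$, and *diagonally implicit* if $\mathbf A$ is lower triangular. Inequalities and absolute values for vectors and matrices, and powers of vectors, are understood componentwise.

## 3. Universally energy stable Runge–Kutta methods

A square matrix is *doubly hyperdominant* if its off-diagonal entries are nonpositive and all of its row sums and column sums are nonnegative.

**Condition DH** (*Double Hyperdominance*)**.** *There is a matrix $\mathbf L\in\mathbb R^{s\times s}$ such that both $\mathbf L$ and $\mathbf M=\mathbf{LA}$ are doubly hyperdominant, and*

$$\mathbf 1^T\mathbf{L1}\le1,\qquad\mathbf 1^T\mathbf M=\mathbf b^T.\tag{9}$$

For a given table, all of these constraints are linear in $\mathbf L$. We write

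$$\boldsymbol\rho=\mathbf{L1},\qquad\boldsymbol\theta=\mathbf L^T\mathbf 1,\qquad\mathbf r=\mathbf{M1}.$$

These vectors are nonnegative. Moreover $\boldsymbol\theta\cdot\mathbf 1\le1$, $\mathbf b^T=\boldsymbol\theta^T\mathbf A$, and

$$(\mathbf{Lx})_i=\rho_ix_i+\sum_{j\ne i}|L_{ij}|(x_i-x_j).\tag{10}$$

**Remark 1.** For a stiffly accurate method one may try $(\mathbf{Lx})_i=x_i-x_{i-1}$, with $x_0=0$. Then $\mathbf M$ is the row difference matrix $\widetilde{\mathbf A}$ of [6]. Thus Condition DH allows more general differences of rows, and replaces positive definiteness by double hyperdominance.

**Theorem 2** (*Characterization of Energy Stability*)**.** *For any RK method, the following are equivalent.*

*(a) The method is universally energy stable.*

*(b) The method satisfies Condition DH.*

*(c) We have $\mathbf b\ge0$, and there is a vector $\mathbf r\ge0$ with $\mathbf r\cdot\mathbf 1=\mathbf b\cdot\mathbf 1$ such that, for every convex gradient system and every $\Delta t>0$, all solutions of (7)–(8) satisfy*

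$$F(\Phi^{n+1})+\Delta t\sum_{j=1}^sb_j\Psi(V_j)+\Delta t\sum_{i=1}^sr_i\Psi^*(\xi_i)\le F(\Phi^n).\tag{11}$$

*If the nodes $c_1,\dots,c_s$ are distinct and (b) fails, then (3) fails for a system on $\mathbb R^{s+1}$ with $F$ and $\Psi^*$ of class $C^\infty$.*

**Proof.** Since $\Psi,\Psi^*\ge0$, (c) implies (a).

*(b) implies (c).* We may assume $F(\Phi^n)<\infty$. Put $d_i=F(\Phi_i)-F(\Phi^n)$. By (10) and the first inequality of (5),

$$(\mathbf{Ld})_i\le-\Big\langle\xi_i,\ \rho_i(\Phi_i-\Phi^n)+\sum_{j\ne i}|L_{ij}|(\Phi_i-\Phi_j)\Big\rangle=-\Delta t\sum_jM_{ij}\langle\xi_i,V_j\rangle.$$

We apply the second relation of (5) to each term. It is an equality for $j=i$, and $M_{ij}\le0$ for $j\ne i$. Hence

$$(\mathbf{Ld})_i\le-\Delta t\,r_i\Psi^*(\xi_i)-\Delta t\sum_jM_{ij}\Psi(V_j).\tag{12}$$

Since $\mathbf b^T=\boldsymbol\theta^T\mathbf A$, the new value is the convex combination

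$$\Phi^{n+1}=(1-\boldsymbol\theta\cdot\mathbf 1)\Phi^n+\sum_i\theta_i\Phi_i.$$

Therefore $F(\Phi^{n+1})-F(\Phi^n)\le\boldsymbol\theta\cdot\mathbf d=\mathbf 1^T\mathbf{Ld}$, and summing (12) gives (11). The vectors $\mathbf r$ and $\mathbf b$ are the row sums and column sums of $\mathbf M$, so they are nonnegative and have the same total.

*(a) implies (b).* Let $\mathbf a_1,\dots,\mathbf a_s\in\mathbb R^s$ be the rows of $\mathbf A$, and set $\mathbf a_0=0$ and $\mathbf a_{s+1}=\mathbf b$. Let $\mathbf e_1,\dots,\mathbf e_s$ be the standard basis, and set $\mathbf e_0=0$ and $\psi_0=0$. We take as unknowns the numbers $f_0,\dots,f_{s+1}$ and $\psi_1,\dots,\psi_s$ and the vectors $\xi_1,\dots,\xi_{s+1}\in\mathbb R^s$. Consider the homogeneous linear inequalities

$$\begin{aligned}
f_j-f_i+\xi_i\cdot(\mathbf a_j-\mathbf a_i)&\ge0&&(1\le i\le s+1,\ 0\le j\le s+1,\ j\ne i),\\
\psi_j-\psi_i-\xi_i\cdot(\mathbf e_j-\mathbf e_i)&\ge0&&(1\le i\le s,\ 0\le j\le s,\ j\ne i),\\
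\psi_j&\ge0&&(1\le j\le s).
\end{aligned}\tag{13}$$

Given a solution, define on $\mathbb R^s$

$$F(x)=\max_{1\le i\le s+1}\{f_i-\xi_i\cdot(x-\mathbf a_i)\},\qquad\Psi^*(\xi)=\max_{0\le j\le s}\{\xi\cdot\mathbf e_j-\psi_j\},\tag{14}$$

and let $\Psi$ be the conjugate of $\Psi^*$. We have $\Psi^*\ge0=\Psi^*(0)$, so this is a convex gradient system.

By the first line of (13), $F(0)\le f_0$, and the $i$th piece of $F$ is active at $\mathbf a_i$. Thus $F(\mathbf a_i)=f_i$ and $-\xi_i\in\partial F(\mathbf a_i)$ for $i\ge1$. By the second line, the $i$th piece of $\Psi^*$ is active at $\xi_i$, so $\xi_i\in\partial\Psi(\mathbf e_i)$. Consequently

$$\Delta t=1,\qquad\Phi^n=0,\qquad V_i=\mathbf e_i,\qquad\Phi_i=\mathbf a_i,\qquad\Phi^{n+1}=\mathbf a_{s+1}$$

is a step of the method. By (a), every solution of (13) satisfies $f_0-f_{s+1}\ge0$.

By Farkas' lemma, the linear form $f_0-f_{s+1}$ is a nonnegative combination of the forms in (13). Let $\lambda_{ij}$, $\mu_{ij}$ and $\nu_j$ be the multipliers of the three lines, with $\lambda_{ii}=\mu_{ii}=0$. Comparing the terms in $f$ and in $\xi$ gives

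$$\sum_{i,j}\lambda_{ij}(f_i-f_j)=f_{s+1}-f_0\quad\text{for all }f,\tag{15}$$

$$\sum_j\lambda_{ij}(\mathbf a_i-\mathbf a_j)=\sum_j\mu_{ij}(\mathbf e_i-\mathbf e_j)\quad(1\le i\le s),\qquad\sum_j\lambda_{s+1,j}(\mathbf a_{s+1}-\mathbf a_j)=0.\tag{16}$$

Let $\mathbf M$ have the rows $\sum_j\mu_{ij}(\mathbf e_i-\mathbf e_j)$. Its off-diagonal entries are $-\mu_{ij}$ and its row sums are $\mu_{i0}$. The terms in $\psi$ show that its column sums are $\nu_j$. Hence $\mathbf M$ is doubly hyperdominant.

The coefficient of $f_{s+1}$ in (15) shows that $\Lambda=\sum_j\lambda_{s+1,j}\ge1$. Put $\theta_j=\lambda_{s+1,j}/\Lambda$ for $0\le j\le s$. These numbers sum to one, and $\mathbf a_{s+1}=\sum_j\theta_j\mathbf a_j$ by (16). For $\mathbf x\in\mathbb R^s$, set $x_0=0$ and $x_{s+1}=\sum_j\theta_jx_j$, and define

$$(\mathbf{Lx})_i=\sum_{j=0}^{s+1}\lambda_{ij}(x_i-x_j)=\sum_{j=0}^s(\lambda_{ij}+\lambda_{i,s+1}\theta_j)(x_i-x_j),\qquad1\le i\le s.$$

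The second expression shows that $\mathbf L$ has nonpositive off-diagonal entries and nonnegative row sums. In (15) with $f=x$, the terms with $i=s+1$ add up to zero, so $\mathbf 1^T\mathbf{Lx}=x_{s+1}$. The column sums of $\mathbf L$ are therefore $\theta_1,\dots,\theta_s$. This gives $\mathbf 1^T\mathbf{L1}\le1$ and $\mathbf 1^T\mathbf{LA}=\mathbf b^T$. Finally, $\mathbf{LA}=\mathbf M$ by (16). Thus (b) holds.

*Smooth counterexamples.* If (b) fails, the argument above shows that (13) has a solution with $f_{s+1}>f_0$. If the nodes are distinct, the vector

$$\mathbf z=(\mathbf I+\kappa\mathbf A)^{-1}\mathbf 1=\mathbf 1-\kappa\mathbf c+O(\kappa^2)$$

has distinct positive entries for a small fixed $\kappa>0$. We append one coordinate to the step constructed above. Its value is $\varepsilon>0$ for $\Phi^n$, $\varepsilon z_i$ for $\Phi_i$, and $-\varepsilon\kappa z_i$ for both $V_i$ and $\xi_i$.

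For $1\le i\le s$, add to the $i$th piece of $F$ the tangent to $\kappa y^2/2$ at $y=\varepsilon z_i$, where $y$ is the new coordinate. Add to the $i$th piece of $\Psi^*$ the tangent to $y^2/2$ at $y=-\varepsilon\kappa z_i$. Leave the remaining piece of each function unchanged. Then (7) still holds, and the energy still increases if $\varepsilon$ is small.

By strict convexity of the parabolas, exactly one piece of $F$ is now active at each $\Phi_i$. Likewise, exactly one piece of $\Psi^*$ is active at each of $0,\xi_1,\dots,\xi_s$. Convolve both functions with a sufficiently narrow, even, nonnegative mollifier. This leaves them unchanged near these points, and it preserves convexity, $\Psi^*\ge0$, and the strict increase of the energy. □

**Remark 2.** For a consistent method, $\mathbf b$ and $\mathbf r$ are probability vectors. Jensen's inequality turns (11) into the exact analogue of (6):

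$$F(\Phi^{n+1})+\Delta t\,\Psi\Big(\frac{\Phi^{n+1}-\Phi^n}{\Delta t}\Big)+\Delta t\,\Psi^*\Big(\sum_ir_i\xi_i\Big)\le F(\Phi^n).$$

In particular, the difference quotient lies in the domain of $\Psi$. Constraints on the velocity, such as irreversibility, are therefore preserved.

**Remark 3.** For order at least two, the vectors $\mathbf b$ and $\mathbf r=\mathbf{Lc}$ must differ. Indeed, $\boldsymbol\theta\cdot\mathbf c=1$ and $\boldsymbol\theta\cdot\mathbf 1\le1$ give $\sum_i\theta_ic_i^2\ge1$, and so

$$\mathbf r\cdot\mathbf c=\frac12\sum_i(\rho_i+\theta_i)c_i^2+\frac12\sum_{i\ne j}|L_{ij}|(c_i-c_j)^2\ge\frac12.$$

Equality would force $\mathbf{Lc}=0$ by (10), contrary to $\mathbf r\cdot\mathbf 1=1$. Hence $\mathbf r\cdot\mathbf c>\frac12=\mathbf b\cdot\mathbf c$. In particular, $\mathbf M$ cannot be diagonal, so high order depends on pairing the force of one stage with the velocity of another.

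We shall also need a maximum principle for $\mathbf L$. Call a nonempty index set $J$ *closed* if $\rho_i=0$ and $L_{ij}=0$ whenever $i\in J$ and $j\notin J$; the requirement on $\rho_i$ applies also when $J$ contains all indices.

**Lemma 3.** *Let a consistent method satisfy Condition DH. After deleting stages that enter neither the remaining stages nor $\Phi^{n+1}$, it satisfies Condition DH with a matrix $\mathbf L$ that has no closed set. This matrix is invertible, and $\mathbf L^{-1}\ge0$.*

**Proof.** Choose $\mathbf L$ with the fewest nonzero rows, and let $I$ index these rows. For $j\notin I$, the $j$th rows of $\mathbf L$ and $\mathbf M$ vanish. Their $j$th columns then have nonpositive entries and nonnegative sums, so they vanish too. In particular, $b_j=0$.

Suppose $J\subset I$ is closed. For $j\in J$ we have $\sum_{i\in J}L_{ij}\ge\theta_j\ge0$, and the total of these sums is $\sum_{i\in J}\rho_i=0$. Thus the rows of $\mathbf L$ indexed by $J$ add up to zero, and so do the same rows of $\mathbf M$. Replacing them by zero rows preserves Condition DH, contrary to minimality. So the submatrix $\mathbf L_{II}$ has no closed set.

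If $\mathbf L_{II}\mathbf x\ge0$ and $\min_ix_i<0$, then (10) shows that the minimizing indices form a closed set. Hence $\mathbf L_{II}\mathbf x\ge0$ implies $\mathbf x\ge0$, so $\mathbf L_{II}$ is invertible with a nonnegative inverse. For $j\notin I$, the vanishing of the $j$th column of $\mathbf M$ now gives $a_{ij}=0$ for all $i\in I$. The stages outside $I$ can therefore be deleted, and $\mathbf L_{II}$ satisfies Condition DH for the remaining method. □

## 4. Unique solvability and convergence of diagonally implicit methods

For a diagonally implicit method with positive diagonal, every stage is an implicit Euler step from a known point. Solvability then follows from the usual variational argument.

**Theorem 4** (*Unique Solvability*)**.** *Let $X$ be reflexive, let $F$ be bounded below, and let $\Psi(v)\to\infty$ as $\|v\|\to\infty$. Assume that $F$ or $\Psi$ is finite everywhere. If $\mathbf A$ is lower triangular with positive diagonal, then (7) has a solution for any $\Delta t>0$. If $F$ or $\Psi$ is strictly convex, then the stages, the velocities and $\Phi^{n+1}$ are unique.*

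**Proof.** At the $i$th stage, $Y_i=\Phi^n+\Delta t\sum_{j<i}a_{ij}V_j$ is known. The functional

$$G(v)=F(Y_i+a_{ii}\Delta t\,v)+a_{ii}\Delta t\,\Psi(v)$$

is proper, convex, lower semicontinuous and coercive, so it has a minimizer. One of its two terms is finite everywhere and hence continuous. By the sum rule for subdifferentials, $V_i$ minimizes $G$ exactly when the $i$th relations of (7) hold for some $\xi_i$. Strict convexity makes the minimizer unique. □

Because (11) loses nothing in the constants, it also identifies the limit as $\Delta t\to0$. The next proof follows the energy–dissipation argument for the Euler method [1,3]. The additional step is to control the stages, including those of weight zero.

**Theorem 5** (*Convergence without Smoothness*)**.** *Let $X$ be separable and reflexive, and let $F\ge0$ have compact sublevel sets. Let $\Psi(v)\ge C_0^{-1}\|v\|^q-C_0$ for some $q\in(1,\infty)$ and $C_0>0$. Assume either that $\Psi(v)\le C_0(1+\|v\|^q)$, or that $X$ is finite dimensional and $F$ is finite.*

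*Apply a consistent, universally energy stable, diagonally implicit method with positive diagonal, with $\Delta t=T_f/N$ and $F(\Phi^0)<\infty$. Let $\widehat\Phi_N$ be the piecewise linear interpolant of the numerical solution. Then every sequence $N\to\infty$ has a subsequence along which $\widehat\Phi_N$ converges uniformly to a function $\Phi\in W^{1,q}(0,T_f;X)$ that satisfies $\Phi(0)=\Phi^0$ and (1) almost everywhere.*

**Proof.** The numerical solutions exist by Theorem 4. By Theorem 2 and Lemma 3, we may assume $\mathbf L^{-1}\ge0$. Drop the term containing $\Psi^*$ in (12) and multiply by $\mathbf L^{-1}$. This gives

$$F(\Phi_i)+\Delta t\sum_{j\le i}a_{ij}\Psi(V_j)\le F(\Phi^n)\le F(\Phi^0).$$

Induction on $i$ yields $F(\Phi_i)+\Delta t\,\Psi(V_i)\le C$, with $C$ independent of $n$ and $N$. By the lower bound on $\Psi$,

$$\|\Phi_i-\Phi^n\|\le C\Delta t^{1-1/q}.\tag{17}$$

Let $\Phi_{i,N}$ and $\xi_{i,N}$ be the piecewise constant functions formed from the $i$th stages and forces. Summing (11) and using Jensen's inequality, we obtain

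$$F(\widehat\Phi_N(T_f))+\int_0^{T_f}\Big(\Psi(\widehat\Phi_N')+\sum_ir_i\Psi^*(\xi_{i,N})\Big)dt\le F(\Phi^0).\tag{18}$$

Thus $\widehat\Phi_N$ is bounded in $W^{1,q}$ and takes values in the compact convex set $\{F\le F(\Phi^0)\}$. Along a subsequence it converges to some $\Phi$, uniformly and weakly in $W^{1,q}$. By (17), each $\Phi_{i,N}$ also converges uniformly to $\Phi$.

Let $q'=q/(q-1)$. If $r_i>0$, then $\xi_{i,N}$ is bounded in $L^{q'}(0,T_f;X^*)$. Under the first alternative, this follows from (18) and $\Psi^*(\xi)\ge C^{-1}\|\xi\|^{q'}-C$. Under the second, $\partial F$ is bounded on bounded sets. We pass to weak limits $\bar\xi_i$.

For $F(Y)<\infty$ and any measurable $E\subset(0,T_f)$,

$$\int_E\big(F(\Phi_{i,N})+\langle\xi_{i,N},\Phi_{i,N}-Y\rangle\big)\,dt\le|E|\,F(Y).$$

This inequality passes to the limit by Fatou's lemma and strong–weak convergence. Letting $(Y,F(Y))$ range over a countable dense subset of the graph of $F$, we get $-\bar\xi_i\in\partial F(\Phi)$ almost everywhere. Subdifferentials are convex, so $\xi=\sum_{r_i>0}r_i\bar\xi_i$ satisfies the same inclusion. Convexity and weak lower semicontinuity in (18) give

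$$F(\Phi(T_f))+\int_0^{T_f}\big(\Psi(\Phi')+\Psi^*(\xi)\big)dt\le F(\Phi^0).$$

We now use the chain rule for convex functionals [1, Section 1.4]: if $\Phi\in W^{1,q}$, $\xi\in L^{q'}$ and $-\xi\in\partial F(\Phi)$ almost everywhere, then $F\circ\Phi$ is absolutely continuous with derivative $-\langle\xi,\Phi'\rangle$. It follows that

$$\int_0^{T_f}\big(\Psi(\Phi')+\Psi^*(\xi)-\langle\xi,\Phi'\rangle\big)dt\le0.$$

The integrand is nonnegative, so it vanishes almost everywhere. This means $\xi\in\partial\Psi(\Phi')$, which proves (1). □

## 5. Energy stable methods of every order

We first construct a quadrature table whose diagonal outweighs its negative entries, and then iterate it diagonally. We write $x^\pm=\max\{\pm x,0\}$.

### 5.1. A quadrature table

**Lemma 6.** *Let $p\ge2$ and $m=4p$. There are nodes $t_1,\dots,t_m\in(0,1)$, a matrix $\mathbf Q\in\mathbb R^{m\times m}$, and weights $w_1,\dots,w_m\ge0$ and $w_*>0$ such that*

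$$\sum_jQ_{ij}u(t_j)=\int_0^{t_i}u\,dt,\qquad\sum_jw_ju(t_j)+w_*u(1)=\int_0^1u\,dt\tag{19}$$

*for all polynomials $u$ of degree less than $p$, and*

$$\sum_{j\ne i}Q_{ij}^+<t_i,\qquad i=1,\dots,m.\tag{20}$$

**Proof.** Let $\eta=\pi/m$ and $\alpha_j=(j-\frac12)\eta$, and take the Chebyshev nodes $t_j=\sin^2(\alpha_j/2)$. The interpolatory rule for $\int_0^1$ at these nodes has positive weights $\hat w_j$, by a theorem of Fejér [20]. If $\ell_j$ are the Lagrange polynomials, then $w_j=\hat w_j-w_*\ell_j(1)$ is nonnegative for small $w_*>0$. This gives the second rule in (19).

To construct $\mathbf Q$, put

$$\varphi(\alpha)=u(\sin^2(\alpha/2)),\qquad g(\alpha)=\tfrac12\varphi(\alpha)\sin\alpha.$$

Then $\varphi$ is a cosine polynomial of degree at most $p-1$, $g$ is a sine polynomial of degree at most $p$, and $\int_0^{t_i}u=\int_0^{\alpha_i}g$. Consider the quadrature error

$$\mathcal E_i(u)=\eta\sum_{j<i}g(\alpha_j)+\frac\eta2g(\alpha_i)-\int_0^{\alpha_i}g\,d\alpha.\tag{21}$$

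For $g(\alpha)=\sin k\alpha$ and $x=k\eta$, summing the sines shows that the right side equals

$$\eta\Big(\frac12\csc\frac x2-\frac1x\Big)+\eta\Big(\frac1x-\frac12\cot\frac x2\Big)\cos k\alpha_i.$$

For $|x|<2\pi$, the two brackets have the expansions $\sum_{l\ge1}(1-2^{1-2l})\omega_lx^{2l-1}$ and $\sum_{l\ge1}\omega_lx^{2l-1}$, where

$$\omega_l=2\zeta(2l)(2\pi)^{-2l}\le\tfrac1{12}(2\pi)^{2-2l}.$$

Since $p\eta=\pi/4$, linearity gives the convergent Euler–Maclaurin series

$$\mathcal E_i(u)=\sum_{l\ge1}(-1)^{l-1}\omega_l\eta^{2l}\Big[(1-2^{1-2l})g^{(2l-1)}(0)+g^{(2l-1)}(\alpha_i)\Big].$$

Bernstein's inequality $\|\varphi^{(k)}\|_\infty\le(p-1)^k\|\varphi\|_\infty$, Leibniz' rule, and $p^k-(p-1)^k\le kp^{k-1}$ imply

$$|g^{(k)}(\alpha)|\le\tfrac12\big(p^k|\sin\alpha|+kp^{k-1}\big)\|\varphi\|_\infty.$$

Therefore

$$\begin{aligned}|\mathcal E_i(u)|&\le\frac{\eta\|\varphi\|_\infty}{24}\sum_{l\ge1}64^{1-l}\Big[\frac\pi4\sin\alpha_i+(2-2^{1-2l})(2l-1)\eta\Big]\\&\le\frac{\eta\|\varphi\|_\infty}{24}\,(0.8\sin\alpha_i+1.6\,\eta).\end{aligned}$$

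Here $\eta\le2.1\sin(\eta/2)\le2.1\sin\alpha_i$.

The maximum of $|\varphi|$ is attained at a critical point in $[0,\pi]$, and some $\alpha_j$ lies within $\eta/2$ of it. Taylor's formula and Bernstein's inequality give $|\varphi(\alpha_j)|\ge(1-\pi^2/128)\|\varphi\|_\infty$ at that node. Thus $\|\varphi\|_\infty\le1.1\max_j|u(t_j)|$. Since $1.1\,(0.8+1.6\cdot2.1)/24<1/5$, we conclude that

$$|\mathcal E_i(u)|\le\tfrac15\eta\sin\alpha_i\,\max_j|u(t_j)|.$$

By the Hahn–Banach theorem, $\mathcal E_i(u)=\sum_je_{ij}u(t_j)$ for some numbers with $\sum_j|e_{ij}|\le\frac15\eta\sin\alpha_i$. The rule in (21) gives each $u(t_j)$ a nonnegative weight, and it gives $u(t_i)$ the weight $\frac14\eta\sin\alpha_i$. Define $Q_{ij}$ by subtracting $e_{ij}$ from these weights. Then (19) holds. Taking $u=1$ gives $\sum_jQ_{ij}=t_i$, and so

$$t_i-\sum_{j\ne i}Q_{ij}^+=Q_{ii}-\sum_{j\ne i}Q_{ij}^-\ge\Big(\frac14-\frac15\Big)\eta\sin\alpha_i>0.\qquad\square$$

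### 5.2. Construction of the methods

With the table of Lemma 6, set

$$\delta=\min\Big\{w_*,\ \min_i\Big(t_i-\sum_{j\ne i}Q_{ij}^+\Big)\Big\}\in(0,1],\qquad\beta=\max\{1,\|\mathbf Q\|_\infty\},$$

where $\|\cdot\|_\infty$ is the maximum absolute row sum. Given $\gamma>0$, define stages for $i=1,\dots,m$ by

$$\begin{aligned}
\Phi_i^{(0)}&=\Phi^n+\gamma\Delta t\,V_i^{(0)},\\
\Phi_i^{(k)}&=\Phi^n+\gamma\Delta t\big(V_i^{(k)}-V_i^{(k-1)}\big)+\Delta t\sum_jQ_{ij}V_j^{(k-1)},\qquad k=1,\dots,p-1,\\
\Phi^{n+1}=\Phi_*&=\Phi^n+\Delta t\sum_jw_jV_j^{(p-1)}+w_*\Delta t\,V_*.
\end{aligned}\tag{22}$$

Each velocity is tied to its stage by the inclusions in (7). We call $k$ the level. The stages of one level are independent of each other, so a step requires $p+1$ successive rounds of minimizations.

**Theorem 7** (*Unconditional Energy Stability at Every Order*)**.** *Let $p\ge2$ and $\gamma\ge2p\beta/\delta$. Then (22) is a stiffly accurate, diagonally implicit RK method with positive diagonal, $4p^2+1$ stages, and order at least $p$. It satisfies Condition DH. In particular, (11) holds for every convex gradient system and every $\Delta t>0$, and Theorems 4 and 5 apply under their assumptions on the system.*

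The parameter $\gamma$ does not depend on the system or on $\Delta t$. To see its role, average $\Phi_j^{(0)},\dots,\Phi_j^{(k)}$. The terms containing $\gamma$ telescope and leave a large multiple of $V_j^{(k)}$. A positive multiple of an earlier velocity can thus be produced by a convex combination that puts little weight on earlier stages, and convexity of $F$ controls it. Negative multiples are controlled by the Fenchel–Young inequality.

**Proof.** The form of the table and the number of stages can be read from (22).

*Order.* Apply (22) to a smooth equation $y'=f(y)$, and let $y$ be its solution with $y(0)=\Phi^n$. We claim that

$$\varepsilon_i^{(k)}:=\Phi_i^{(k)}-y(t_i\Delta t)=O(\Delta t^{k+1}),\qquad0\le k\le p-1.$$

This is clear for $k=0$. If it holds for $k-1$, then $V_j^{(k-1)}=y'(t_j\Delta t)+O(\Delta t^k)$. By (19) and Taylor's formula,

$$\Delta t\sum_jQ_{ij}\,y'(t_j\Delta t)=y(t_i\Delta t)-y(0)+O(\Delta t^{p+1}).$$

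Substitution into (22) gives

$$\varepsilon_i^{(k)}=\gamma\Delta t\big(f(\Phi_i^{(k)})-f(y(t_i\Delta t))\big)+O(\Delta t^{k+1}).$$

For small $\Delta t$, the first term on the right is absorbed by the left side, which proves the claim. The same argument with the second rule of (19) gives $\Phi^{n+1}-y(\Delta t)=O(\Delta t^{p+1})$.

*Stability.* Let $\mathbf A$ be the coefficient matrix of (22), and let $\mathbf A_0$ be its leading $mp\times mp$ block. Let $\mathbf S$ be the shift between levels, defined by $(\mathbf SV)^{(k)}=V^{(k-1)}$ and $(\mathbf SV)^{(0)}=0$. Let $\widehat{\mathbf Q}=\operatorname{diag}(\mathbf Q,\dots,\mathbf Q)$. Then

$$\mathbf A_0=\gamma(\mathbf I-\mathbf S)+\widehat{\mathbf Q}\mathbf S.$$

The matrix $\mathbf E=(\mathbf I-\mathbf S)^{-1}=\mathbf I+\mathbf S+\dots+\mathbf S^{p-1}$ is nonnegative, and its row sums are at most $p$. Hence

$$\gamma^{-1}\mathbf{EA}_0=\mathbf I+\mathbf K,\qquad\mathbf K=\gamma^{-1}\mathbf E\widehat{\mathbf Q}\mathbf S,\qquad\|\mathbf K\|_\infty\le\frac{p\beta}\gamma\le\frac\delta2.\tag{23}$$

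For each stage $\sigma$, define a nonnegative row vector $\boldsymbol\tau_\sigma\in\mathbb R^{mp}$ as follows. Entries that are not listed are zero.

- On level $0$, $\boldsymbol\tau_\sigma=0$.
- For $\sigma=(k,i)$ with $k\ge1$, the entry in position $(k-1,j)$ is $Q_{ij}^+$ for $j\ne i$.
- For the last stage, the entry in position $(p-1,j)$ is $w_j$.

Since $Q_{ii}-\gamma\le0$, each off-diagonal entry of row $\sigma$ of $\mathbf A$ is at most the corresponding entry of $(\boldsymbol\tau_\sigma,0)$. Outside level $0$, the node $c_\sigma$ is $t_i$ or $1$, and the definition of $\delta$ gives

$$\boldsymbol\tau_\sigma\mathbf 1\le c_\sigma-\delta\le(1-\delta)c_\sigma\le1-\delta.\tag{24}$$

Put $\mathbf x_\sigma=\boldsymbol\tau_\sigma(\mathbf I-|\mathbf K|)^{-1}$. The Neumann series shows that

$$\mathbf x_\sigma\ge0,\qquad\mathbf x_\sigma\mathbf 1\le\frac{\boldsymbol\tau_\sigma\mathbf 1}{1-\delta/2}\le1.$$

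Let $\mathbf P$ be the square matrix whose row $\sigma$ is $(\gamma^{-1}\mathbf x_\sigma\mathbf E,\,0)$. Then $\mathbf P\ge0$, and its row sums are at most $p/\gamma\le1/2$. By (23), row $\sigma$ of $\mathbf{PA}$ is $(\mathbf x_\sigma(\mathbf I+\mathbf K),0)$. It satisfies

$$\mathbf x_\sigma(\mathbf I+\mathbf K)\ge\mathbf x_\sigma(\mathbf I-|\mathbf K|)=\boldsymbol\tau_\sigma,\qquad\mathbf x_\sigma(\mathbf I+\mathbf K)\mathbf 1\le\frac{1+\delta/2}{1-\delta/2}\,\boldsymbol\tau_\sigma\mathbf 1\le c_\sigma.\tag{25}$$

The last inequality is trivial on level $0$. Elsewhere it follows from (24) and $(1+\delta/2)(1-\delta)\le1-\delta/2$.

By (25), the matrix $(\mathbf I-\mathbf P)\mathbf A$ has nonpositive off-diagonal entries and nonnegative row sums. The same is true of $\mathbf I-\mathbf P$. It remains to arrange the column sums. Let $\mathbf e_*$ be the last unit vector, and set

$$\mathbf y^T=\mathbf e_*^T(\mathbf I-\mathbf P)^{-1}\ge0,\qquad\mathbf L=\operatorname{diag}(\mathbf y)(\mathbf I-\mathbf P).$$

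Multiplying rows by nonnegative numbers preserves the two properties just proved. Moreover,

$$\mathbf 1^T\mathbf L=\mathbf e_*^T,\qquad\mathbf 1^T\mathbf{LA}=\mathbf e_*^T\mathbf A=\mathbf b^T\ge0.$$

Thus $\mathbf L$ and $\mathbf{LA}$ are doubly hyperdominant, and (9) holds. □

### 5.3. Tables of low order

Far fewer stages suffice for small $p$. A second order method and a matrix for Condition DH are

$$\mathbf A=\begin{pmatrix}2&0\\-\frac32&2\end{pmatrix},\qquad\mathbf b=(0,1)^T,\qquad\mathbf L=\operatorname{diag}\Big(\frac38,\frac12\Big).\tag{26}$$

A third order method is

$$\mathbf A=\begin{pmatrix}2&0&0\\-3&3&0\\0&-\frac83&\frac{10}3\end{pmatrix},\qquad\mathbf b=\Big(0,\frac14,\frac34\Big)^T,\qquad\mathbf L=\operatorname{diag}\Big(\frac{17}{40},\frac{17}{60},\frac9{40}\Big).\tag{27}$$

For (26), $\mathbf c=(2,\frac12)^T$. For (27), $\mathbf c=(2,0,\frac23)^T$ and $\mathbf{Ac}=(4,-6,\frac{20}9)^T$, so that $\mathbf b\cdot\mathbf c=\frac12$, $\mathbf b\cdot\mathbf c^2=\frac13$ and $\mathbf b\cdot\mathbf{Ac}=\frac16$. In both cases $\mathbf A$ has nonpositive off-diagonal entries, $\mathbf c\ge0$, and $\mathbf 1^T\mathbf{LA}=\mathbf b^T$. The traces of $\mathbf L$ are $\frac78$ and $\frac{14}{15}$, so Condition DH holds.

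**Remark 4.** The stability proof of Theorem 7 uses only $\sum_jQ_{ij}=t_i\le1$, $w_j\ge0$, $\sum_jw_j+w_*=1$ and $\delta>0$. These conditions hold when $\mathbf Q$ is the three-stage Radau IIA matrix, with $(w_1,w_2,w_3)=(Q_{31},Q_{32},0)$ and $w_*=Q_{33}$. The order proof applies with the collocation polynomial in place of $y$. Taking $p=5$ and computing the identical stages of level $0$ only once gives a universally energy stable method of order five with 14 stages.

### 5.4. Comparison with algebraically stable methods

The methods above have zero weights and low stage order. The next theorem shows that low stage order is unavoidable, and that zero weights are unavoidable beyond order four.

**Theorem 8** (*Barriers*)**.** *A consistent, universally energy stable RK method has the following properties.*

*(i) $0\le b_j\le\max\{a_{jj},0\}$ for all $j$.*

*(ii) $\mathbf{Ac}\ne\mathbf c^2/2$, so the stage order is one.*

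*(iii) If all weights $b_j$ are positive, then the order is at most four.*

**Proof.** Deleting stages as in Lemma 3 removes only zero weights. It does not change the remaining components of $\mathbf c$ and $\mathbf{Ac}$. We may therefore assume that $\mathbf L$ has no closed set.

(i) Let $\mathbf x$ be the $j$th column of $\mathbf A$. Then $(\mathbf{Lx})_i=M_{ij}\le0$ for $i\ne j$. If $\max_ix_i>\max\{a_{jj},0\}$, then (10) shows that the maximizing indices form a closed set, which is impossible. Hence $b_j=\boldsymbol\theta\cdot\mathbf x\le\max\{a_{jj},0\}$. The lower bound is part of Theorem 2.

(ii) Suppose $\mathbf{Ac}=\mathbf c^2/2$. Let $t=\max_ic_i$, which is positive because $\boldsymbol\theta\cdot\mathbf c=1$. Then

$$2\mathbf A(\mathbf c-t\mathbf 1)=(\mathbf c-t\mathbf 1)^2-t^2\mathbf 1.$$

Multiply by $\mathbf L$ and take a row $i$ with $c_i=t$:

$$0\le2\sum_jM_{ij}(c_j-t)=\sum_jL_{ij}(c_j-t)^2-t^2\rho_i\le0.$$

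Thus $\rho_i=0$, and $L_{ij}=0$ whenever $c_j\ne t$. The set $\{i:c_i=t\}$ is closed, a contradiction.

(iii) We use a classical identity (cf. [21]). The conditions for order five give

$$\sum_ib_i\Big((\mathbf{Ac})_i-\frac{c_i^2}2\Big)^2=\frac1{20}-\frac1{10}+\frac1{20}=0.$$

With positive weights, this contradicts (ii). □

An algebraically stable method without redundant stages has positive weights [19, Section IV.12]. Such a method therefore cannot be universally energy stable if its order exceeds four.

Theorem 8 also settles the classical families. Part (ii) excludes the Gauss, Radau IIA and Lobatto IIIA methods with $s\ge2$, and the Radau IA and Lobatto IIIC methods with $s\ge3$. Part (i) excludes the implicit midpoint rule, the two-stage Radau IA method, and all Lobatto IIIB methods. It also excludes the diagonally implicit tables of orders two, three and four in [6].

Besides the implicit Euler method, the only remaining member of these families is the two-stage Lobatto IIIC method, for which

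$$\mathbf A=\begin{pmatrix}\frac12&-\frac12\\\frac12&\frac12\end{pmatrix},\qquad\widetilde{\mathbf A}=\begin{pmatrix}\frac12&-\frac12\\0&1\end{pmatrix}.$$

Its row difference matrix is doubly hyperdominant, so it is universally energy stable by Remark 1 and Theorem 2.

## 6. Conclusions

We characterized the RK methods that are unconditionally energy stable for all convex energies and all convex, state-independent dissipation potentials. The criterion is a linear feasibility problem, and it implies a discrete energy–dissipation inequality with the same total dissipation weights as the implicit Euler method. Diagonally implicit methods satisfying it exist for every order, with quadratically many stages. Under the assumptions of Section 4, they share the solvability of the Euler method and its subsequential convergence for nonsmooth problems.

The order proved here is the classical one. Since the stage order is necessarily one, order reduction may occur on stiff problems. The parameter $\gamma$ in Theorem 7 is large, and we make no claim of computational efficiency. Minimizing the error constants under Condition DH remains open, as does the question whether the bound in Theorem 8(iii) is attained.
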